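# Tail-Sum Kernel Learning: Minimax Rate and the Price of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Several kernel learning methods start from a constraint on the tail sum of the eigenvalues of the combined kernel, and then replace it by a convex relaxation. In this paper, we ask what the relaxation costs statistically, and whether convexity is responsible for the cost. For squared loss and $M$ arbitrarily correlated kernels, we determine the worst-case minimax rates of both the original class and its relaxation. The relaxation can multiply the risk by $M$, and every block-norm penalty can lose a factor of the same order. Nevertheless, some convex penalty attains the minimax rate. When estimation dominates kernel selection, it loses an asymptotic factor of exactly 2. The penalty comes from optimal transport and exists for any finite family of subspaces. In particular, it gives the optimal prediction rate of sparse regression for every design matrix.

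## 1. Introduction

Choosing a kernel is a central step in multi-class learning. For a fixed kernel, fast rates are governed by the tail sum $\sum_{j>\zeta}\lambda_j$ of its eigenvalues (Bartlett et al., 2005). Cortes, Kloft and Mohri (2013) therefore proposed to learn a mixture of $M$ kernels under a constraint on this sum. The resulting class $\mathcal H_1$ is not convex, so they also introduced a convex relaxation $\mathcal H_2$.

*Multi-Class Kernel Learning: Fast Rate and Algorithms* (Anonymous) builds two multi-class algorithms, `Conv-MKL` and `SMSD-MKL`, on this relaxation. Its generalization theorem, however, concerns one fixed kernel. This leaves a natural question: **how much accuracy is lost in passing from $\mathcal H_1$ to $\mathcal H_2$, and must every convex regularizer lose it?**

We answer this question for squared loss. The contributions are as follows.

1. With $K$ outputs and Gaussian noise, the leading term of the minimax rate is $\zeta(K+\log(1+M/\zeta))/n$ on $\mathcal H_1$ and $MK\zeta/n$ on $\mathcal H_2$. Block-norm penalties incur the larger rate even when the target belongs to $\mathcal H_1$.
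2. Least squares with a suitable convex penalty attains the smaller rate. More generally, selection among any finite family of subspaces can be performed by a seminorm penalty.
3. When $M\to\infty$ and the term $K\zeta$ dominates, the best estimator, the best convex penalty and the relaxation have risks in the exact asymptotic ratio $1:2:M$.
4. For categorical labels, a convex penalty gives a bound with no dependence on the number of classes.

The penalty is obtained by an existence argument over exponentially many subspaces. We do not claim an efficient algorithm, and we report no experiments.

## 2. Related Work

This section covers kernel learning bounds, convex penalties, and the tools we borrow.

### 2.1. Multiple Kernel Learning Bounds

**Global Bounds.** Cortes, Mohri and Rostamizadeh (2010) obtained a $\sqrt{\log M/n}$ rate for convex combinations of bounded kernels. It does not apply to $\mathcal H_1$, where the trace can be arbitrarily large.

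**Fast Rates.** Kloft and Blanchard (2011) bounded the local Rademacher complexity of $\ell_p$-norm MKL for uncorrelated feature maps. The fast rates of Koltchinskii and Yuan (2010) and Suzuki and Sugiyama (2013) depend on sparsity and on the correlation between the kernel spaces. Our bounds require neither kind of assumption.

### 2.2. Convex Penalties and Model Selection

Model selection (Birgé & Massart, 2001), exponential weighting (Leung & Barron, 2006; Rigollet & Tsybakov, 2011) and $Q$-aggregation (Dai et al., 2012) need no design conditions, but they are not least squares with a fixed convex penalty. Lasso and Slope attain the optimal sparse rate under restricted eigenvalue conditions (Bellec et al., 2018).

Without such conditions, coordinate-separable penalties fail (Zhang et al., 2017), as does the preconditioned Lasso (Kelner et al., 2021). Bellec (2018) and Celentano and Montanari (2022) gave lower bounds for general convex penalties. We know of no earlier result that supplies a rate-optimal convex penalty for every design.

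### 2.3. Borrowed Tools

The distance from a Gaussian vector to a subdifferential is the standard measure of a penalty's denoising risk (Oymak & Hassibi, 2016). Convex cells of prescribed mass come from semi-discrete optimal transport (Aurenhammer et al., 1998). The expectation identities behind Lemma 1 are known for determinantal sampling (Dereziński et al., 2020).

## 3. Notations and Preliminaries

Fix $n$ inputs and Gram matrices $\mathbf K_1,\dots,\mathbf K_M$. For $\mu\in[0,\infty)^M$, put $\mathbf K_\mu=\sum_m\mu_m\mathbf K_m$. For an integer $\zeta\ge1$, write $T_\zeta(A)=\sum_{j>\zeta}\lambda_j(A)$ and $r_m=T_\zeta(\mathbf K_m)$. We identify a hypothesis with its score matrix $F\in\mathbb R^{n\times K}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $g$ is a standard Gaussian vector or matrix, and $\gamma$ is its law. The symbols $C$, $\lesssim$ and $\asymp$ involve only universal constants.

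**Definition 1 (Tail-sum classes).** For $\rho>0$, let $\mathcal B_\mu=\{\mathbf K_\mu^{1/2}W:\|W\|\le\rho\}$, and set

$$\mathcal H_1=\bigcup_{T_\zeta(\mathbf K_\mu)\le1}\mathcal B_\mu,\qquad \mathcal H_2=\bigcup_{\sum_m\mu_mr_m\le1}\mathcal B_\mu .$$

Constraining the tail of $\mathbf K_\mu/n$ instead amounts to multiplying $\rho$ by $\sqrt n$. The tail $T_\zeta(A)$ is the minimum of $\operatorname{tr}((I-P)A)$ over orthogonal projections of rank at most $\zeta$. Hence

$$T_{M\zeta}(\mathbf K_\mu)\le\sum_m\mu_mr_m\le T_\zeta(\mathbf K_\mu).\tag{1}$$

**Definition 2 (Penalties).** A *convex penalty* is a closed proper convex function $h$ that does not depend on the responses $Y$. Its estimator and its Gaussian distance are

$$\operatorname{prox}_h(Y)=\arg\min_F\ \tfrac12\|Y-F\|^2+h(F),\qquad \delta_h(F)=\mathbb E\operatorname{dist}^2(g,\partial h(F)).$$

A *block-norm penalty* is the closure of

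$$F\mapsto\inf\Big\{\omega(\|W_1\|,\dots,\|W_M\|):F=\sum_m\mathbf K_m^{1/2}W_m\Big\},$$

where $\omega:[0,\infty)^M\to[0,\infty]$ is convex and coordinatewise nondecreasing, with $\omega(0)=0$.

**Definition 3 (Worst-case risks).** Let $Y=F+\sigma g$, with $\sigma$ known. For $i=1,2$, define

$$R_i=\sup_{\mathbf K_1,\dots,\mathbf K_M}\ \inf_{\hat F}\ \sup_{F\in\mathcal H_i}\mathbb E\|\hat F(Y)-F\|^2 .$$

Define $R_{\rm cvx}$ and $R_{\rm blk}$ like $R_1$, with the infimum restricted to convex and block-norm penalties, respectively. Dividing by $n$ gives the risk per example.

In lower bounds we assume $n\ge\max(M\zeta,\rho/\sigma)$. The upper bounds hold for every $n$. We call a noise vector $\xi$ *$\sigma$-dominated* if $\mathbb E\psi(\xi)\le\mathbb E\psi(\sigma g)$ for all convex $\psi\ge0$.

We use four standard facts.

- **(F1)** A map is $\operatorname{prox}_h$ for some convex penalty $h$ if and only if it is 1-Lipschitz and is the gradient of a convex function (Moreau, 1965).
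- **(F2)** For any law $\nu$, there is a coupling of $Z\sim\nu$ and $g$ with $\mathbb E\|Z-g\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996).
- **(F3)** Given finitely many subspaces $V_j$ and weights $w_j>0$ with $\sum_jw_j\le1$, some estimator of $f$ from $f+\sigma g$ has risk at most $\min_j\{\operatorname{dist}^2(f,V_j)+\sigma^2\dim V_j+4\sigma^2\log(1/w_j)\}$ for all $f$ (Leung & Barron, 2006).
- **(F4)** The minimax risk over a $D$-dimensional subspace is $\sigma^2D$. For $1\le s\le N$ and $0<L\le\log(eN/s)$, the minimax risk over $s$-sparse vectors in $\mathbb R^N$ with entries bounded by $\sigma\sqrt L$ is $\gtrsim\sigma^2sL$. The latter is the usual packing bound (see Rigollet & Tsybakov, 2011).

## 4. Sharper Risk Bounds

We first construct a penalty for a family of subspaces, and then reduce kernel mixtures to such a family.

### 4.1. A Convex Penalty for Any Family of Subspaces

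**Theorem 1.** *Let $V_1,\dots,V_J\subseteq\mathbb R^N$ be subspaces of dimensions $d_j$. Let $w_j>0$ satisfy $\sum_jw_j\le1$, let $\eta>0$, and put*

$$D_j=(2+\eta)d_j+2(1+1/\eta)\log(1/w_j).$$

*There is a seminorm $\Omega$ on $V=\sum_jV_j$, extended by $+\infty$ outside $V$, such that $\delta_\Omega(f)\le D_j$ for all $j$ and all $f\in V_j$. Consequently, for every $f\in\mathbb R^N$, every $\sigma>0$ and every $\sigma$-dominated $\xi$,*

$$\mathbb E\|\operatorname{prox}_{\sigma\Omega}(f+\xi)-f\|^2\le\min_j\{\operatorname{dist}^2(f,V_j)+\sigma^2D_j\}.\tag{2}$$

*Proof.* Extension by $+\infty$ adds $V^\perp$ to each subdifferential, so we may assume $V=\mathbb R^N$.

*Step 1: a penalty that works on average.* Take finitely many distinct points $f_l\in\bigcup_jV_j$. Let $j(l)$ minimize $D_j$ among the subspaces containing $f_l$. Fix probabilities $p_l>0$. For real numbers $a_l$, put

$$\varphi(z)=\max_l\,(\langle z,f_l\rangle-a_l),\qquad A_l=\{z:\langle z,f_l\rangle-a_l=\varphi(z)\}.$$

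The function $a\mapsto\mathbb E\varphi(g)+\sum_lp_la_l$ is unchanged by adding a common constant to the $a_l$. It is at least $\sum_lp_la_l$ when $\min_la_l=0$, so it has a minimizer. Ties have Gaussian measure zero, and the partial derivatives are therefore $p_l-\gamma(A_l)$. At the minimizer, $\gamma(A_l)=p_l$ for all $l$.

Fix $j$ with $q_j:=\sum_{l:j(l)=j}p_l>0$. Let $Z$ be a standard Gaussian conditioned on $\bigcup_{l:j(l)=j}A_l$. Its relative entropy is $\log(1/q_j)$. Write $Z=U+U'$, with $U\in V_j$ and $U'\in V_j^\perp$.

Since $\langle Z,f_l\rangle=\langle U,f_l\rangle$ whenever $j(l)=j$, the index of the cell containing $Z$ is almost surely a function $l(U)$ of $U$ alone. Thus, for almost every $u$, the conditional law $\nu_u$ of $U'$ is carried by $\{u':u+u'\in A_{l(u)}\}$. Applying (F2) in $V_j^\perp$ gives

$$\mathbb E_g\operatorname{dist}^2(g,A_{l(u)})\le d_j+\|u\|^2+2\,\mathrm{KL}(\nu_u\|\gamma).$$

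Let $b$ be the relative entropy of $U$. Applying (F2) in $V_j$ gives

$$\mathbb E\|U\|^2\le\big(\sqrt{d_j}+\sqrt{2b}\big)^2\le(1+\eta)d_j+2(1+1/\eta)b .$$

By the chain rule, $b+\mathbb E\,\mathrm{KL}(\nu_U\|\gamma)=\log(1/q_j)$. Averaging over $U$ and then over $j$, we obtain

$$\sum_lp_l\,\mathbb E\operatorname{dist}^2(g,A_l)\le\sum_jq_j\Big[(2+\eta)d_j+2\Big(1+\frac1\eta\Big)\log\frac1{q_j}\Big]\le\sum_lp_lD_{j(l)},$$

where the last step is Gibbs' inequality.

The finite convex function $h_T(f)=\max_{\|z\|\le T}(\langle z,f\rangle-\varphi(z))$ has every $z\in A_l$ with $\|z\|\le T$ as a subgradient at $f_l$. Letting $T\to\infty$ shows that

$$\inf_{h\text{ finite convex}}\ \sum_lp_l\,\delta_h(f_l)\le\sum_lp_lD_{j(l)}.\tag{3}$$

Discarding points of zero weight extends (3) to every probability vector $p$.

*Step 2: a penalty that works at each point.* An average of subgradients is a subgradient of the averaged function. Hence $h\mapsto\delta_h(f)$ is convex, and so is the set

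$$\{x:\text{some finite convex }h\text{ has }\delta_h(f_l)\le x_l\text{ for all }l\}.$$

Suppose this set missed the orthant $\{x:x_l<D_{j(l)}+\epsilon\text{ for all }l\}$. A separating hyperplane would then give a probability vector violating (3). So for each $\epsilon>0$, one function $h$ satisfies $\delta_h(f_l)<D_{j(l)}+\epsilon$ for all $l$.

*Step 3: passage to the limit.* Suppose finite convex functions $h_k$ converge locally uniformly to $h$, and $f_k\to f$. Limits of subgradients are subgradients, so Fatou's lemma gives

$$\delta_h(f)\le\liminf_k\delta_{h_k}(f_k).\tag{4}$$

Enumerate a countable set $\mathcal Q\subseteq\bigcup_jV_j$, starting with $0$, whose intersection with each $V_j$ is dense in $V_j$. Apply Step 2 to its first $k$ points with $\epsilon=1/k$, and normalize $h_k(0)=0$.

By Jensen's inequality, $h_k$ has a subgradient of norm at most $c=(1+\max_jD_j)^{1/2}$ at each of these points. Thus $h_k\ge-c\|\cdot\|$ everywhere, and $h_k(f)\le c\|f\|$ at these points. The convex hull of $\mathcal Q$ is dense, hence equal to $\mathbb R^N$, so $(h_k)$ is pointwise bounded. A subsequence converges locally uniformly to a finite convex $h$ (Rockafellar, 1970, Theorem 10.9). By (4), $\delta_h\le D_j$ on $\mathcal Q\cap V_j$, and then on all of $V_j$.

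The function $f\mapsto h(tf)/t$ has subdifferential $\partial h(tf)$, so it obeys the same bounds. As $t\to\infty$, it increases locally uniformly to a finite sublinear function $h_\infty$, which obeys them by (4). By the convexity noted in Step 2, so does the seminorm $\Omega(f)=(h_\infty(f)+h_\infty(-f))/2$.

*Step 4: the risk.* Let $\hat f=\operatorname{prox}_{\sigma\Omega}(f+\xi)$, $f'\in V_j$ and $z\in\sigma\partial\Omega(f')$. Since $f+\xi-\hat f\in\sigma\partial\Omega(\hat f)$, monotonicity gives

$$\langle\hat f-f,\hat f-f'\rangle\le\langle\xi-z,\hat f-f'\rangle .$$

Expand the left side by polarization and use $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ on the right. Minimizing over $z$ yields

$$\|\hat f-f\|^2\le\|f'-f\|^2+\operatorname{dist}^2(\xi,\sigma\partial\Omega(f')).$$

The last term is convex in $\xi$, so its mean is at most $\sigma^2\delta_\Omega(f')$. This proves (2). □

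### 4.2. An Oracle Inequality for Kernel Mixtures

Define

$$Q_\mu(F)=\operatorname{tr}\big(F^\top(I+\mathbf K_\mu)^{-1}F\big)=\min_W\ \|F-\mathbf K_\mu^{1/2}W\|^2+\|W\|^2,$$

$$d_\mu=\operatorname{tr}\big(\mathbf K_\mu(I+\mathbf K_\mu)^{-1}\big),\qquad \mathcal E(d)=d\log\Big(1+\frac Md\Big)+M\log\Big(1+\frac dM\Big)+2\log(d+2).$$

The function $\mathcal E$ is positive, increasing and concave on $[0,\infty)$.

The leading eigenspaces of $\mathbf K_\mu$ range over a continuum. The next lemma replaces them by one random subspace for each vector of counts.

**Lemma 1.** *There is a finite random family of subspaces $V_{\mathbf k}\subseteq\mathbb R^n$, indexed by vectors $\mathbf k\in\mathbb Z_{\ge0}^M$, with $\dim V_{\mathbf k}=|\mathbf k|:=\sum_mk_m$ and the following property. For every $\mu$, there is a random index $\mathbf k$, independent of the family, such that*

$$\mathbb E|\mathbf k|=d_\mu,\qquad \mathbb E\operatorname{dist}^2(f,V_{\mathbf k})=Q_\mu(f)\quad\text{for all }f\in\mathbb R^n .$$

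*Proof.* Let $A=[\mathbf K_1^{1/2},\dots,\mathbf K_M^{1/2}]$. For a set $S$ of columns, let $V_S$ be their span and $v(S)=\det(A_S^\top A_S)$, with $v(\emptyset)=1$. Let $\mathbf k(S)$ count the columns taken from each block, and write $\mu^{\mathbf k}=\prod_m\mu_m^{k_m}$. Expansion in principal minors gives

$$\sum_S\mu^{\mathbf k(S)}v(S)=\det(I+\mathbf K_\mu).$$

Draw $S$ with probability proportional to these summands. Replacing $\mu$ by $t\mu$ and taking the logarithmic derivative at $t=1$ gives $\mathbb E|S|=d_\mu$. Appending $f$ as a further column gives

$$1+\mathbb E\operatorname{dist}^2(f,V_S)=\frac{\det(I+\mathbf K_\mu+ff^\top)}{\det(I+\mathbf K_\mu)}=1+Q_\mu(f).$$

Conditionally on $\mathbf k(S)=\mathbf k$, the law of $S$ is proportional to $v(S)$, and so does not depend on $\mu$. For each count vector attained by a set with $v(S)>0$, draw one set from this conditional law and let $V_{\mathbf k}$ be its span. For a given $\mu$, take an independent index distributed as $\mathbf k(S)$. □

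**Theorem 2.** *For any kernels and any $\sigma,\eta>0$, there is a convex penalty $h$ such that, for every $F\in\mathbb R^{n\times K}$ and every $\sigma$-dominated $\xi$,*

$$\mathbb E\|\operatorname{prox}_h(F+\xi)-F\|^2\le\inf_\mu\Big\{Q_\mu(F)+\sigma^2\big[(2+\eta)Kd_\mu+2(1+1/\eta)\,\mathcal E(d_\mu)\big]\Big\}.$$

*For Gaussian noise, an unrestricted estimator satisfies this bound with the square bracket replaced by $Kd_\mu+4\mathcal E(d_\mu)$.*

*Proof.* Fix a realization of the family in Lemma 1. The matrices whose columns lie in $V_{\mathbf k}$ form a subspace of dimension $Kk$, where $k=|\mathbf k|$. Give it the weight

$$w_{\mathbf k}=\Big[(k+1)(k+2)\binom{M+k}{k}\Big]^{-1}.$$

These weights sum to at most one. Moreover $\log(1/w_{\mathbf k})\le\mathcal E(k)$, because $\binom{M+k}{k}\le(M+k)^{M+k}/(M^Mk^k)$.

Apply Theorem 1, and average the resulting estimators over the finitely many realizations of the family. By (F1), the average is $\operatorname{prox}_h$ for a convex penalty $h$. By Jensen's inequality, its risk is at most the average risk.

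Now fix $\mu$ and bound the minimum in (2) by the mean over the random index of Lemma 1. Applying the lemma to each column of $F$ and using the concavity of $\mathcal E$ gives the first claim. For the second, use (F3) in place of Theorem 1. □

To apply the theorem, let $F'\in\mathcal B_\mu$ with $T_\zeta(\mathbf K_\mu)\le1$. Since $x/(1+x)\le\min(1,x)$, every $s>0$ satisfies

$$Q_{s\mu}(F)\le\|F-F'\|^2+\rho^2/s,\qquad d_{s\mu}\le\zeta+s.\tag{5}$$

### 4.3. The Minimax Rate

**Theorem 3.** *We have*

$$R_1\asymp R_{\rm cvx}\asymp\sigma^2\zeta\Big(K+\log\Big(1+\frac M\zeta\Big)\Big)+\sigma\rho\sqrt{K+\log\Big(1+\frac{M\sigma}\rho\Big)} .$$

*For given kernels, one convex penalty attains the upper bound for all $\zeta$ and $\rho$.*

*Proof.* Put $x=\rho/\sigma$ and $L=\log(1+M/x)$.

For the upper bound, use Theorem 2 with $\eta=1$ and (5) with $s=x/\sqrt{K+L}$. As $\zeta+s\ge1$,

$$\mathcal E(\zeta+s)\le\zeta\log(1+M/\zeta)+s\log(1+M/s)+4(\zeta+s).$$

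Also, $\log(1+M/s)\le L+\frac12\log(K+L)$. Substitution gives the stated rate.

For the lower bound, it suffices to obtain each of four terms for some choice of kernels.

(i) If $\mathbf K_1$ has rank $\zeta$, then $\mathcal H_1$ contains a subspace of dimension $K\zeta$. Hence $R_1\ge\sigma^2K\zeta$.

(ii) If $M\le\zeta$, the term $\sigma^2\zeta\log(1+M/\zeta)$ is covered by (i). Otherwise take $\mathbf K_m=e_me_m^\top$. Then $\mathcal H_1$ contains all $\zeta$-sparse vectors of $\mathbb R^M$, placed in the first column, and (F4) applies.

(iii) If $x\le\sqrt K$, the term $\sigma\rho\sqrt K$ is covered by (i). Otherwise let $\mathbf K_1$ be a projection of rank $s=\lfloor x/\sqrt K\rfloor$, and take $\mu=e_1/s$. Then $\mathcal H_1$ contains a $Ks$-dimensional ball of squared radius $\rho^2/s\ge\sigma^2Ks$. By (F4), $R_1\gtrsim\sigma^2Ks\gtrsim\sigma\rho\sqrt K$.

(iv) If $L\le1$, the term $\sigma\rho\sqrt L$ is covered by (iii). If $x<1$, then $x\sqrt L\le\sqrt{\log(1+M)}$, and if $1\le x<\sqrt L$, then $x\sqrt L\le\log(1+M)$. Both cases are covered by (ii). In the remaining case, $s=\lfloor x/\sqrt L\rfloor$ satisfies $1\le s\le M$ and $L\le\log(eM/s)$. With the kernels of (ii), the choice $\mu_m=|f_m|/\rho$ shows that $\mathcal H_1$ contains the $\ell_1$ ball of radius $\rho$. By (F4), $R_1\gtrsim\sigma^2sL\gtrsim\sigma\rho\sqrt L$. □

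### 4.4. Comparison with Related Work

**Kernel Learning Bounds.** For $M=K=1$ and $\rho=\sqrt n$, Theorem 3 gives the familiar rate $\sigma^2\zeta/n+\sigma/\sqrt n$ per example. The theorem shows that the tail sum also controls a learned mixture, even a dense mixture of strongly correlated kernels. Once $K\ge\log M$, learning the mixture costs only a constant factor.

**Sparse Regression Bounds.** Let $X$ be any design with $M$ columns, and let $1\le s<M$. Apply Theorem 1 to the spans of $s$ columns, with equal weights and the best $\eta$. Least squares with the seminorm penalty $\sigma\Omega(X\beta)$ then satisfies, for every $s$-sparse $\beta$,

$$\mathbb E\|X\hat\beta-X\beta\|^2\le\sigma^2\Big[s+\Big(\sqrt s+\sqrt{2\log\tbinom Ms}\Big)^2\Big].$$

As $M/s\to\infty$, this is $(2+o(1))\sigma^2s\log(M/s)$, the minimax risk for orthogonal designs including its constant (Donoho et al., 1992). Thus the known failures of separable and preconditioned penalties on ill-conditioned designs do not extend to all convex penalties.

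## 5. Multi-Class Multiple Kernel Learning

We now compare this rate with those of the existing convex formulations.

### 5.1. Conv-MKL

**Theorem 4.** *Every closed convex set containing $\mathcal H_1$ contains $\mathcal H_2$. Moreover,*

$$R_2\ge\sigma^2MK\zeta,\qquad R_2\asymp\sigma^2MK\zeta+\sigma\rho\sqrt K .$$

*Proof.* Write $F\in\mathcal H_2$ as $\sum_m\sqrt{\mu_m}\,\mathbf K_m^{1/2}W_m$, with $\sum_m\|W_m\|^2\le\rho^2$. The $m$-th term lies in $t\mathcal H_1$ for every $t>t_m:=\sqrt{\mu_mr_m}\,\|W_m\|/\rho$. By Cauchy–Schwarz, $\sum_mt_m\le1$, which proves the first claim.

Let the $\mathbf K_m$ be mutually orthogonal projections of rank $\zeta$. Then $\mathcal H_2$ is a subspace of dimension $MK\zeta$, so $R_2\ge\sigma^2MK\zeta$. By (1), we also have $R_2\ge R_1\gtrsim\sigma\rho\sqrt K$.

Finally, (1) places $\mathcal H_2$ inside the class $\mathcal H_1$ with parameter $M\zeta$. Apply the upper bound of Theorem 3, together with $\sigma\rho\sqrt{\log(1+M\sigma/\rho)}\le\sigma\rho+\sigma^2M$. □

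The lower bound does not rely on the tails being zero. Adding $\epsilon I$ to each kernel leaves in $\mathcal H_2$ a ball of the same subspace, whose radius tends to infinity as $\epsilon\to0$.

### 5.2. SMSD-MKL and Other Block-Norm Penalties

With the Frobenius norm across classes, minimizing the regularizer of `SMSD-MKL` over $\mu$ gives the block-norm penalty $\omega(a)=\sqrt{2\alpha\beta}\sum_m\sqrt{r_m}\,a_m$. The $\ell_p$-norm and elastic-net forms of MKL are also block-norm penalties. We show that no choice of $\omega$ avoids the factor $M$. The first step is a large-signal argument of the kind used by Oymak and Hassibi (2016) and Bellec (2018).

**Lemma 2.** *Let $\sigma=1$ and $\|u\|=1$. Suppose $\operatorname{prox}_h$ has risk at most $R<\infty$ on the ray through $u$. Let $B$ be the closure of $\operatorname{dom}h^*$, and put*

$$\tau(u)=\sup_{z\in B}\langle z,u\rangle,\qquad B_u=\{z\in B:\langle z,u\rangle=\tau(u)\}.$$

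*Then $B_u\ne\emptyset$ and $\mathbb E\operatorname{dist}^2(g,B_u)\le R$. In particular, $|\tau(u)|\le\sqrt R$.*

*Proof.* Let $Z_t=tu+g-\operatorname{prox}_h(tu+g)$, so that the estimation error is $g-Z_t$. By Fatou's lemma along integers $t$, we have $\mathbb E\liminf_t\|g-Z_t\|^2\le R$. For almost every $g$, choose a subsequence that attains this lower limit and along which $Z_t$ converges to some $Z\in B$.

Since $tu+g-Z_t\in\partial h^*(Z_t)$, every $z\in\operatorname{dom}h^*$ satisfies

$$h^*(z)\ge h^*(Z_t)+\langle tu+g-Z_t,\,z-Z_t\rangle .$$

The function $h^*$ is bounded below on bounded sets. Dividing by $t$ and passing to the limit gives $\langle u,z-Z\rangle\le0$, so $Z\in B_u$. Finally, $\operatorname{dist}(g,B_u)\ge|\langle g,u\rangle-\tau(u)|$, which gives the last claim. □

**Theorem 5.** *We have $R_{\rm blk}\ge\sigma^2K\lfloor M/2\rfloor\lfloor\zeta/2\rfloor$. Hence $R_{\rm blk}\gtrsim R_2$ whenever $\zeta\ge2$.*

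*Proof.* We adapt the nearly parallel columns of Zhang et al. (2017). Rescale so that $\sigma=1$, and put $J=\lfloor M/2\rfloor$ and $b=\lfloor\zeta/2\rfloor$. Choose $U_i,U_i'\in\mathbb R^{n\times b}$, for $i\le J$, with all their columns orthonormal. Set

$$\mathbf K_{2i-1}=U_iU_i^\top,\qquad \mathbf K_{2i}=(U_i+\epsilon U_i')(U_i+\epsilon U_i')^\top,$$

and let any remaining kernel be zero. Since $2b\le\zeta$, the class $\mathcal H_1$ contains the space $E_i$ of matrices whose columns lie in the range of $[U_i,U_i']$.

Suppose a block-norm penalty $h$ has risk at most $R<\infty$ on $\mathcal H_1$. By Lemma 2, the projection onto $E_i$ of any $Z\in\operatorname{dom}h^*$ has norm at most $\sqrt R$. Moreover,

$$h^*(Z)=\sup_{a\ge0}\Big\{\sum_ma_m\|\mathbf K_m^{1/2}Z\|-\omega(a)\Big\}$$

is nondecreasing in each of the norms $\|\mathbf K_m^{1/2}Z\|$.

Given $Z\in\operatorname{dom}h^*$, put $H=(U_i+\epsilon U_i')^\top Z$ and $Z'=U_i'H/\epsilon\in E_i$. Replacing $Z$ by $Z'$ preserves the norm with index $2i$ and makes all the others zero. So $Z'\in\operatorname{dom}h^*$, which forces $\|H\|\le\epsilon\sqrt R$. Therefore

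$$\|U_i^\top Z\|\le\|H\|+\epsilon\|U_i'^\top Z\|\le2\epsilon\sqrt R .$$

At $F=0$, the estimate is $g-Z$ for some $Z\in\operatorname{dom}h^*$. Projecting onto the columns of all the $U_i$ gives $\sqrt R\ge\sqrt{JbK}-2\epsilon\sqrt{JR}$. Thus $R\ge JbK/(1+2\epsilon\sqrt J)^2$, and letting $\epsilon\to0$ proves the first claim. The second follows from $R_{\rm blk}\ge R_1$ and Theorems 3 and 4. □

### 5.3. The Exact Price of Convexity

**Theorem 6.** *For all parameters, $R_{\rm cvx}\ge\sigma^2[(2-1/M)K\zeta-1]$. Along any sequence with $M\to\infty$, $\mathcal E(\zeta)=o(K\zeta)$ and $\rho=o(\sigma\zeta\sqrt K)$,*

$$R_1\sim\sigma^2K\zeta,\qquad R_{\rm cvx}\sim2\sigma^2K\zeta,\qquad R_2\sim M\sigma^2K\zeta .$$

*Proof.* Rescale so that $\sigma=1$, and take mutually orthogonal projections of rank $\zeta$ as kernels. Then $\mathcal H_1$ contains orthogonal subspaces $E_1,\dots,E_M$ of dimension $D=K\zeta$. Let $h$ have risk at most $R<\infty$ on them, and use the notation of Lemma 2. Write $g_m$ for the component of $g$ in $E_m$, and $t_m$ for the mean of $\tau$ on the unit sphere of $E_m$.

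The restriction of $\tau$ to $E_m$ is finite and sublinear, so it has a gradient $b_u$ at almost every unit vector $u\in E_m$. Every $z\in B_u$ then has component $b_u$ in $E_m$, and $\langle b_u,u\rangle=\tau(u)$. For $k\ne m$, we also have $\langle z,g_k/\|g_k\|\rangle\le\tau(g_k/\|g_k\|)$. Hence

$$\operatorname{dist}^2(g,B_u)\ge\|g_m-b_u\|^2+\sum_{k\ne m}\big(\|g_k\|-\tau(g_k/\|g_k\|)\big)_+^2 .$$

Put $c=\mathbb E\|g_1\|$ and $t=M^{-1}\sum_mt_m$. Averaging over $g$, $u$ and $m$, and applying Jensen's inequality, gives

$$R\ge D+t^2+(M-1)(c-t)_+^2\ge D+(1-1/M)c^2 .$$

The Gaussian Poincaré inequality gives $c^2\ge D-1$, which proves the first claim.

The hypothesis on $\mathcal E$ forces $K\zeta\to\infty$. The three asymptotic lower bounds now follow from the first claim, part (i) of the proof of Theorem 3, and Theorem 4.

For the upper bounds, take $s=\epsilon\zeta$ in (5). Then $\rho^2/s=o(\sigma^2K\zeta)$, and concavity gives $\mathcal E(a\zeta)\le a\,\mathcal E(\zeta)$ for $a\ge1$. Apply the two parts of Theorem 2 and let $\epsilon,\eta\to0$. For $R_2$, replace $\zeta$ by $M\zeta$, using (1). □

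The hypothesis on $\mathcal E$ holds, for example, when $M=o(\zeta)$ or $\log M=o(K)$. The constant $2-1/M$ is known for block soft thresholding with orthogonal blocks (Donoho et al., 2013). Theorem 6 shows that no convex penalty improves on it, and that no correlation among the kernels pushes the asymptotic price above 2.

The source paper also uses the $\ell_{2,p}$ norm across classes, with $1\le p\le2$. This shrinks the classes, but they still contain the subspaces used above. Hence Theorem 6 and the first claim of Theorem 5 hold for these classes too.

### 5.4. Convergence Rate for Class Labels

Now let the labels $y_i\in\{1,\dots,K\}$ be independent given the inputs. Let $Y$ have rows $e_{y_i}$, so that $F=\mathbb EY$ is the matrix of class probabilities.

**Theorem 7.** *For any kernels, there is a convex penalty whose estimator $\hat F$ satisfies, for all $F$, $\zeta$ and $\rho$,*

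$$\mathbb E\|\hat F-F\|^2\le\operatorname{dist}^2(F,\mathcal H_1)+C\Big[\zeta\log\Big(e+\frac M\zeta\Big)+\rho\sqrt{\log\Big(e+\frac M\rho\Big)}\Big].$$

*Proof.* Fix $u\in\{\pm1\}^K$. The coordinates of $Yu$ are independent signs. Let $\xi=Yu-Fu$, let $\xi'$ be an independent copy, and let $\varepsilon$ be a vector of uniform signs. For convex $\psi$, symmetrization, contraction and Jensen's inequality give

$$\mathbb E\psi(\xi)\le\mathbb E\psi(\xi-\xi')\le\mathbb E\psi(2\varepsilon)\le\mathbb E\psi(\sqrt{2\pi}\,g).$$

So $\xi$ is $\sqrt{2\pi}$-dominated.

Let $P=\nabla\Phi$ be the convex-penalized estimator of Theorem 2 for one output, with $\sigma^2=2\pi$ and $\eta=1$. For uniform $u$, define

$$\hat F(Y)=\mathbb E_u[P(Yu)u^\top]=\nabla_Y\,\mathbb E_u\Phi(Yu).$$

Bessel's inequality gives $\|\mathbb E_u[a(u)u^\top]\|^2\le\mathbb E_u\|a(u)\|^2$ for any function $a$. It follows that $\hat F$ is 1-Lipschitz, so (F1) supplies its convex penalty. It also follows that

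$$\|\hat F-F\|^2\le\mathbb E_u\|P(Yu)-Fu\|^2 .$$

Since $\mathbb E_uQ_\mu(Fu)=Q_\mu(F)$, Theorem 2 gives

$$\mathbb E\|\hat F-F\|^2\le\inf_\mu\big\{Q_\mu(F)+2\pi\,[\,3d_\mu+4\mathcal E(d_\mu)\,]\big\}.$$

Now apply (5), and choose $s$ as in the proof of Theorem 3 with $K=1$. □

For $\rho=\sqrt n$ and $F\in\mathcal H_1$, the excess Brier risk per example at the given inputs is therefore

$$O\Big(\frac{\zeta\log(e+M/\zeta)}n+\sqrt{\frac{\log(e+M/\sqrt n)}n}\Big),$$

whatever the number of classes.

## 6. Conclusion

We determined the minimax rate of tail-sum kernel learning under squared loss, with no assumption on the correlation between the kernels. Convexifying the hypothesis class can multiply the risk by $M$, and block-norm penalties cannot avoid a loss of this order. In the same regime, a convex penalty built by optimal transport loses only a factor of 2, and this factor is optimal. It remains open whether the same holds for the hinge loss, and for which kernel families such a penalty can be evaluated efficiently.

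## References

Anonymous. Multi-class kernel learning: Fast rate and algorithms. Manuscript.

Aurenhammer, F., Hoffmann, F., and Aronov, B. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

Bartlett, P. L., Bousquet, O., and Mendelson, S. Local Rademacher complexities. *Annals of Statistics*, 2005.

Bellec, P. C. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv preprint, 2018.

Bellec, P. C., Lecué, G., and Tsybakov, A. B. Slope meets Lasso: Improved oracle bounds and optimality. *Annals of Statistics*, 2018.

Birgé, L. and Massart, P. Gaussian model selection. *Journal of the European Mathematical Society*, 2001.

Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 2022.

Cortes, C., Kloft, M., and Mohri, M. Learning kernels using local Rademacher complexity. *NIPS*, 2013.

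Cortes, C., Mohri, M., and Rostamizadeh, A. Generalization bounds for learning kernels. *ICML*, 2010.

Dai, D., Rigollet, P., and Zhang, T. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 2012.

Dereziński, M., Khanna, R., and Mahoney, M. W. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society B*, 1992.

Donoho, D. L., Johnstone, I. M., and Montanari, A. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory*, 2013.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

Kloft, M. and Blanchard, G. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. *NIPS*, 2011.

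Koltchinskii, V. and Yuan, M. Sparsity in multiple kernel learning. *Annals of Statistics*, 2010.

Leung, G. and Barron, A. R. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 2006.

Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 1965.

Oymak, S. and Hassibi, B. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 2016.

Rigollet, P. and Tsybakov, A. B. Exponential screening and optimal rates of sparse estimation. *Annals of Statistics*, 2011.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Suzuki, T. and Sugiyama, M. Fast learning rate of multiple kernel learning: Trade-off between sparsity and smoothness. *Annals of Statistics*, 2013.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

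Zhang, Y., Wainwright, M. J., and Jordan, M. I. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 2017.
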